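# The p-median problem with mutual communication and arbitrary site costs on a tree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kolen expressed the optimum value of the p-median problem with mutual communication on a tree as a weighted sum of minimum cuts. We give every new facility an arbitrary nonnegative cost at every vertex, which makes the problem NP-hard. We prove that on a tree with $n$ vertices the fractional form of Kolen's formula still gives the optimum value to within a factor $O(\log\log n\cdot\log\log\log n)$.

A randomized algorithm attains this ratio in expectation, using polynomially many operations on real numbers. The best published ratio in terms of $n$ known to us is $O(\log n)$.

KEY WORDS & PHRASES: *p-median problem (with mutual communication), tree, site costs, metric labeling, approximation algorithm.*

## 1. INTRODUCTION

Let $T$ be a tree with vertex set $V=\{v_1,\dots,v_n\}$, positive rational edge lengths $\ell(e)$ and distance function $d$. We are given nonnegative weights $\alpha_{ij}$ and $\beta_{jj'}$, and *site costs* $c_j(v)\in[0,\infty]$. We seek vertices $x_1,\dots,x_p$ minimizing
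$$\sum_j c_j(x_j)+\sum_{i,j}\alpha_{ij}\,d(v_i,x_j)+\sum_{j<j'}\beta_{jj'}\,d(x_j,x_{j'}).$$
The minimum is denoted by OPT and is assumed finite. The number $c_j(v)$ is the price of building facility $j$ at $v$, and an infinite price forbids that site.

Without site costs the problem reduces to minimum cuts, as shown by PICARD & RATLIFF [17] and KOLEN [15]. Kolen's main theorem is the resulting formula for OPT. Exact solvability has been extended to median graphs by CHEPOI [6] and to orientable modular graphs by HIRAI [11]. Special site costs are treated by FELZENSZWALB et al. [10] and by DVORAK & KOLMOGOROV [8].

With arbitrary site costs we obtain the metric labeling problem of KLEINBERG & TARDOS [14] for tree metrics. It is NP-hard on a star with three tips, where it contains the three-terminal cut problem [7]. CHEKURI et al. [5] showed that its earthmover relaxation is exact on paths, and a constant ratio is known for hierarchically well-separated trees [14]. For arbitrary trees, the best published ratios known to us are those valid in every metric space: $O(\log n)$ [5, 9, 14] and $O(\log p)$ [1]. For general metrics the first is the true gap of the relaxation [12].

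In Section 2 we prove that on every tree the gap is $O(\log\log n\cdot\log\log\log n)$, for any number of facilities. We do not claim that this bound is best possible. Section 3 gives the algorithm.

The proof uses several familiar devices: heavy paths [18], cuts at randomly shifted depths [13], sparing very short edges [2], exponential clocks [3], and rounding by quantiles on a line [5]. Rounding is treated as a simultaneous coupling of distributions, as in [14, 16]. The random choice of a logarithmic scale below resembles a step in private interior point algorithms [4]. The new part is the rounding of a comb in Lemma 1.

## 2. BOUNDING THE OPTIMUM VALUE

Root the tree, and let $T_e$ be the set of vertices below the edge $e$. If $X$ is the set of new facilities in $T_e$, the traffic through $e$ is
$$W_e(X)=\sum_{j\in X}\sum_{v_i\notin T_e}\alpha_{ij}+\sum_{j\notin X}\sum_{v_i\in T_e}\alpha_{ij}+\sum_{j\in X,\,j'\notin X}\beta_{jj'},$$
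where $\beta_{jj'}=\beta_{j'j}$. Kolen's theorem states that for $c=0$
$$\mathrm{OPT}=\sum_e\ell(e)\min_XW_e(X).\tag{2.1}$$

A *fractional placement* gives each facility a probability distribution $\mu_j$ on $V$. Put $\|\mu-\nu\|_T=\sum_e\ell(e)|\mu(T_e)-\nu(T_e)|$ and
$$F_1=\sum_{j,v}\mu_j(v)\Big(c_j(v)+\sum_i\alpha_{ij}d(v_i,v)\Big),\qquad F_2=\sum_{j<j'}\beta_{jj'}\|\mu_j-\mu_{j'}\|_T .$$
Let $L$ be the minimum of $F_1+F_2$. This is the earthmover linear program, and clearly $L\le\mathrm{OPT}$. For $c=0$ we have
$$F_1+F_2=\sum_e\ell(e)\int_0^1W_e(\{j:\mu_j(T_e)>\theta\})\,d\theta ,$$
so in that case $L$ equals the right-hand side of (2.1).

Throughout, $C$ denotes an absolute constant that may change from line to line. For $0<\varepsilon\le1$ we put
$$h=\lceil\log_2n\rceil,\qquad k=10+\lceil\log_2((h+1)/\varepsilon)\rceil,\qquad b=8k+1 .$$

**THEOREM 1.** *On every tree with nonnegative site costs, every fractional placement of finite value satisfies*
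$$\mathrm{OPT}\le(1+\varepsilon)F_1+Ck\ln k\cdot F_2 .$$
*In particular,* $L\le\mathrm{OPT}\le O(\log\log n\cdot\log\log\log n)\,L$.

We precede the proof by six lemmas. The first five concern combs.

We write $|\cdot|$ for the $\ell_1$-norm. To choose *by clocks* from a positive mass vector $\mu$ means to take the index $t$ minimizing $E_t/\mu(t)$, where the $E_t$ are independent standard exponential variables. Index $t$ wins with probability $\mu(t)/|\mu|$. With the same clocks, the winners for $\mu$ and $\mu'$ differ with probability at most $|\mu-\mu'|/\max(|\mu|,|\mu'|)$. Indeed, $t$ wins for both with probability at least $\min(\mu(t),\mu'(t))/|\max(\mu,\mu')|$.

A *comb* is a finite set of *items* $t$, each with a *foot* $x_t\in[0,s]$ and a *height* $\lambda_t\in(0,s]$. There are at most $n$ distinct feet, and the intervals between consecutive feet are called *gaps*. We identify $t$ with the point $x_te_0+\lambda_te_t$ of an $\ell_1$-space. Distinct items are then at distance $\lambda_t+|x_t-x_{t'}|+\lambda_{t'}$.

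**LEMMA 1.** *Using one set of random choices, we can select an item $t(\mu)$ for every positive mass vector $\mu$ such that*
$$\Pr[t(\mu)=t]\le\frac{\mu(t)}{(1-2^{-k})|\mu|},$$
*and such that $\min(|\mu|,|\mu'|)\,\mathbb E|t(\mu)-t(\mu')|$ is at most*

(a) *$Cs|\mu-\mu'|$, always;*

(b) *$Ck\lambda\eta$, if $\mu'$ arises by moving mass $\eta$ between two items with the same foot and heights at most $\lambda$;*

(c) *$Ck\ln k\cdot\ell\eta$, if $\mu'$ arises by moving mass $\eta$ between two items whose feet bound a gap of length $\ell$ and whose heights are at most $\ell$.*

The plan is to arrange the items on a line of mass, scale by scale, and to sample a point of that line. Tall items receive slightly more than their mass, and the shorter items around them slightly less. This deficit grows from scale to scale. It grows fastest where moving mass is expensive, and this limits the total expense.

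**Blocks.** We construct a random hierarchy of half-open intervals, independently of $\mu$. The root block $[0,2s)$ receives all items. A block that receives no item is a leaf.

Any other block $K$, of length $\Lambda$, is cut into children $K_i$ $(-4k\le i\le4k)$, numbered from left to right. Around each of the $b-1$ points of equal subdivision, take the centred interval of length $\Lambda/2b$. Remove from it all gaps shorter than $\Lambda/4bn$, and cut at a uniform point of the remainder, which has measure at least $\Lambda/4b$. The children have lengths between $\Lambda/2b$ and $3\Lambda/2b$.

The block *keeps* its items of height at least $\Lambda/2b$ and hands each other item to the child containing its foot. The process is finite, and all items received by $K$ have height at most $\Lambda$. These items and the points $xe_0$ with $x$ in the closure of $K$ are therefore within $3\Lambda$ of each other.

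Let $m$ be the mass kept by $K$, let $M_i$ be the mass received by $K_i$, and put $M=m+\sum M_i$.

**Layouts.** A *layout* of $K=[a,a')$ of width $w$ is a step function $A$ on $\mathbb R$. It equals $ae_0$ for $\theta<0$, equals $a'e_0$ for $\theta\ge w$, and in between takes items received by $K$ as values.

Let $\operatorname{Var}A$ be the sum of the norms of its jumps, and put $\|A-A'\|=\int|A-A'|\,d\theta$. Moving each jump by at most $z$ changes $A$ by at most $z\operatorname{Var}A$.

Given layouts $A_i$ of the children, with widths $M_i$, and given factors $w_i>0$, their *concatenation* is
$$B(\theta)=ae_0+\sum_i\big(A_i((\theta-\theta_i)/w_i)-a_ie_0\big),\qquad\theta_i=\sum_{i'<i}w_{i'}M_{i'},$$
where $a_i$ is the left end of $K_i$.

We *insert* an item $t$ with mass $\bar m>0$ over a *window* $[y,y']$ as follows. Put $q=\bar m/(\bar m+y'-y)$, and draw $U$ uniformly from $[0,1]$. The new function is $B(\theta)$ for $\theta<y$, and $B(\theta-\bar m)$ for $\theta\ge y'+\bar m$. In between it is $t$ if $U<q$, and $B(y+(1-q)(\theta-y))$ otherwise. Thus $t$ occupies expected length $\bar m$, and every part of $B$ retains its length in expectation.

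**LEMMA 2.** *Let $B,B'$ be layouts of $K$ with variation at most $16\Lambda$. In expectation over $U$:*

(a) *the same insertion into $B$ and $B'$ gives functions at distance $\|B-B'\|$;*

(b) *changing the window arbitrarily changes the result by at most $C\Lambda\bar m$;*

(c) *if $y,y',\bar m$ vary, the result moves at speed at most $C\Lambda\big(q(|\dot y|+|\dot y'|)+|\dot{\bar m}|\big)$.*

PROOF. Part (a) holds because expected lengths are retained.

If $U\ge q$, each jump of $B$ is moved by at most $\bar m$. The event $U<q$ alters a further set of expected length $\bar m$. So any insertion is within $19\Lambda\bar m$ of $B$, which gives (b).

For (c), put $w=y'-y$ and $v=|\dot y|+|\dot y'|$. The event $U<q$ switches at rate at most $(qv+|\dot{\bar m}|)/(\bar m+w)$, and a switch costs at most $3\Lambda(\bar m+w)$. While $U<q$, jumps move at speed at most $v+|\dot{\bar m}|$. While $U\ge q$, they move at speed at most $\bar mv/w+|\dot{\bar m}|$, and $(1-q)\bar m/w=q$. Q.E.D.

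**Rates.** Suppose that $m>0$. For an interval $I$ of indices put
$$\sigma(I)=m+\sum_i2^{-\operatorname{dist}(i,I)}M_i .$$
For $|r|\le3k$, let $Y_r=\sigma(\{r\})$, and let $S_r$ be the value of $\sigma$ on the interval with ends $0$ and $r$. Put $S=\sigma([-2k,2k])$ and
$$\psi(y)=y\,(1+|\ln(y/S)|).$$
The function $\psi$ is increasing. If $y$ and $S$ change by factors of at most $e^\gamma$, then $\psi(y)$ changes by a factor of at most $e^{3\gamma}$. Define
$$u_i=\sum_{|r|\le3k}2^{-|i-r|}\frac m{Y_r},\qquad f_i=\sum_{|r|\le3k}2^{-|i-r|}\frac m{\psi(S_r)},\qquad\kappa=4+16\ln(1+3k).$$
If $m=0$, put $u_i=f_i=0$.

**LEMMA 3.** *We have $f_i\le u_i\le3$, $\ \sum u_iM_i\le bm$ and $\sum f_iM_i\le\kappa m$. If $i$ and the child index of every item change by at most one, then $u_i$ and $f_i$ change by at most a constant factor.*

PROOF. The first two claims follow from $m\le Y_r\le S_r\le\psi(S_r)$ and $\sum_i2^{-|i-r|}M_i=Y_r-m$. The last holds because every weight changes by a factor of at most two.

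For the third claim, $\sum f_iM_i=m\sum_r(Y_r-m)/\psi(S_r)$. For $r\ge1$ put
$$G_r=\sum_{i\ge r}2^{r-i}M_i=2(S_r-S_{r-1}).$$
For $r\ge0$ we have $Y_r-m\le2^{-r}S_0+\sum_{i=1}^r2^{i-r}G_i$. Since $S_r$ increases with $r\ge 0$,
$$\sum_{r=0}^{3k}\frac{Y_r-m}{\psi(S_r)}\le2+2\sum_{i=1}^{3k}\frac{G_i}{\psi(S_i)}.$$
Also $S_i\le2S_{i-1}$. Substitute $z=\ln(y/S)$ and consider the points $z_i=\ln(S_i/S)$, whose increments lie in $[0,\ln2]$. As $\psi$ is increasing,
$$\sum_{i=1}^{3k}\frac{G_i}{\psi(S_i)}\le2\int_{S_0}^{S_{3k}}\frac{dy}{\psi(y)}=2\int_{z_0}^{z_{3k}}\frac{dz}{1+|z|}\le4\ln(1+3k).$$
The indices $r\le0$ are symmetric. Q.E.D.

**Construction of the layouts.** For $0<g<1$ we define a random layout $A_K(\mu,g)$ of width $M$. A leaf has the unique layout of width zero. For any other block, put $\delta=1-g$ and
$$D_i=\frac{\delta\,u_i}{2b}+\frac{\min(\delta,1/b)\,f_i}{2\kappa},\qquad g_i=g(1-D_i),$$
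$$N_i=(1-D_i)M_i,\qquad\bar m=m+\sum_iD_iM_i .$$
By Lemma 3,
$$D_i\le\min(\delta,\tfrac12),\qquad|\partial D_i/\partial\delta|\le1,\qquad m\le\bar m\le(1+\delta)m.$$
Concatenate the layouts $A_{K_i}(\mu,g_i)$ with factors $1-D_i$. If $m=0$, we are done.

Otherwise choose a kept item by clocks, and insert it with mass $\bar m$ over the following window. Put
$$\Theta_r^+=\sum_i\min(1,2^{r-i})N_i,\qquad\Theta_r^-=\sum_i\big(1-\min(1,2^{r+i})\big)N_i,\qquad\bar S_r=\bar m+\Theta_r^+-\Theta_r^- .$$
Draw $r_1$ uniformly from $\{k+1,\dots,2k\}$ and $r_2$ uniformly from $\{2k+1,\dots,3k\}$. Draw a Poisson process of unit intensity on $\mathbb R\times[0,\infty)$, whose second coordinate is time. Let $\ln R$ be the first coordinate of its earliest point over
$$J=[\ln\bar S_{r_1},\ 1+\ln\bar S_{r_2}].$$
Then $\ln R$ is uniform on $J$. The choices for two intervals $J,J'$ differ with probability at most $|J\triangle J'|/|J\cup J'|$. The window is
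$$y=\max(\Theta_{r_1}^--R,\ \Theta_{r_2}^-),\qquad y'=\min(\Theta_{r_1}^++R,\ \Theta_{r_2}^+).$$
Either $y'-y\ge R$ or $\bar m+y'-y=\bar S_{r_2}$. Hence
$$q\le e\bar m/R.\tag{2.2}$$

These random variables are independent from block to block, and the same for all $\mu$ and $g$. The construction is symmetric under reflection.

Two properties follow by induction on the blocks.

First, item $t$ occupies expected length at most $\mu(t)/g$. For a kept item, use $1+\delta\le1/g$. For the other items, use $(1-D_i)/g_i=1/g$.

Second, always
$$\operatorname{Var}A_K\le16\Lambda.\tag{2.3}$$
Concatenation and stretching preserve this bound. The window covers the children $K_{-k},\dots,K_k$, whose total length is at least $\Lambda/4$. If $U<q$, these are replaced by a detour of length at most $4\Lambda$, and $16\cdot\frac34\Lambda+4\Lambda=16\Lambda$.

**LEMMA 4.** *Fix the inserted item and a layout $B$ of $K$ with variation at most $16\Lambda$. Regard the insertion as a function of $(N,\bar m)$.*

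(a) *Passing to $(N',\bar m')$ changes the result in expectation by at most $C\Lambda(\sum_i\omega_i|N_i-N_i'|+|\bar m-\bar m'|)$. Here $\omega_{4k}=2^{-k}$, and $\omega_i=1$ otherwise.*

(b) *Moving an amount $\eta\le N_i$ from $N_i$ to $N_{i+1}$ changes the result in expectation by at most $C\Lambda\eta f_i/k$.*

PROOF. We vary the parameters along a straight segment and bound the speed.

(a) Let $v=\sum\omega_i|\dot N_i|+|\dot{\bar m}|$. Each of $\Theta_r^\pm$ and $\bar S_r$, for $r\le 3k$, moves at speed at most $v$. Since $|J|\ge1$, the value $R$ switches at rate at most $2v/\bar m$. Apply Lemma 2(b) to the switches, and Lemma 2(c) while $R$ is unchanged.

(b) By symmetry and Lemma 3 we may assume $i\ge0$. Move the mass at unit speed. No $\Theta_r^-$ changes. The quantities $\Theta_r^+$ and $\bar S_r$ move at speed $v_r=2^{r-i-1}$ if $r\le i$, and $v_r=0$ otherwise.

Fix $r_1,r_2$. The end of $J$ belonging to $r\in\{r_1,r_2\}$ causes switches at rate at most $v_r/(\bar S_r|J|)$. Each switch costs $C\Lambda\bar m$.

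While $R$ is unchanged, $y'$ moves at speed $v_{r_1}$ or $v_{r_2}$. The second case requires
$$R\ge z^*:=\max(\bar S_{r_1},\ \Theta^+_{r_2}-\Theta^+_{r_1}).$$
By (2.2), $\mathbb E[q\,\mathbf 1(R\ge z)]\le e\bar m/(z|J|)$ for every $z>0$. The speed of the result is therefore at most the sum of the terms
$$C\Lambda\,v_r\frac{\bar m}{z|J|},\qquad(r,z)\in\{(r_1,\bar S_{r_1}),\ (r_2,\bar S_{r_2}),\ (r_2,z^*)\}.$$

In each term, both $z$ and $\bar S_{2k}$ lie in $[\bar S_{r_1},\bar S_{r_2}]$. Hence $|J|\ge1+|\ln(z/\bar S_{2k})|$.

Along the segment, every sum $\sigma(I)$ formed from $(N,\bar m)$ is within a constant factor of the one formed from $(M_i,m)$. So $\bar S_{2k}$ is comparable to $S$, and $\bar S_r\ge S_r/C$. Also $z^*\ge S_{r_2}/C$, because the sum $S_{r_2}$ formed from $(N,\bar m)$ is at most $\bar S_{r_1}+\Theta^+_{r_2}-\Theta^+_{r_1}\le 2z^*$.

Thus $z|J|\ge\psi(S_r)/C$ in each term. Averaging over $r_1$ and $r_2$ gives the speed bound $C\Lambda f_i/k$. Q.E.D.

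Now fix the blocks. For two mass vectors put
$$\Phi(K)=\mathbb E\|A_K(\mu,g)-A_K(\mu',g)\|.$$
Let $\Phi^*(K)$ be the same quantity after translating one layout so that the right ends coincide. For a child $K_i$, both quantities are taken with the parameter $g_i$ computed from $\mu$.

**LEMMA 5.** *Suppose that each mass changes by a factor of at most two from $\mu$ to $\mu'$.*

(a) $\mathbb E\|A_K(\mu,g)-A_K(\mu,g')\|\le C\Lambda M|g-g'|$.

(b) *$\Phi(K)$ and $\Phi^*(K)$ are at most $C\Lambda|\mu-\mu'|$.*

(c) *Suppose that, of the items received by $K$, only one changes its mass, by $\eta$, and that it is handed to the last child. Then $\Phi(K)\le\Phi(K_{4k})+C2^{-k}\Lambda\eta$. The mirror image holds for $\Phi^*$ and the first child.*

(d) *If mass $\eta$ moves from an item of $K_i$ to an item of $K_{i+1}$, then*
$$\Phi(K)\le\Phi(K_i)+\Phi^*(K_{i+1})+C\Lambda\eta\big(f_i/k+\min(\delta,1/b)u_i\big).$$

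(e) *If mass moves between two items of $K_i$, then $\Phi(K)=(1-D_i)\Phi(K_i)$.*

PROOF. Primes denote the new data. Put $\Gamma=\sum M_i'|D_i-D_i'|$. We pass from the old layout to the new one in three steps.

1. Replace the children's layouts by those for $\mu'$, keeping all $g_i$ and $D_i$.
2. Replace $g_i,D_i$ by $g_i',D_i'$.
3. Update the window, $\bar m$ and the inserted item.

By Lemma 2(a), steps 1 and 2 cost no more than the change in the concatenation. The new factors $1-D_i'$ move every jump by at most $\Gamma$. Step 3 is covered by Lemma 4, using
$$N_i'-N_i=(1-D_i)(M_i'-M_i)+(D_i-D_i')M_i',$$
$$|\bar m'-\bar m|\le|m'-m|+\sum D_i|M_i'-M_i|+\Gamma .$$
By the property of clocks and $\bar m'\le2m'$, changing the inserted item costs at most $C\Lambda$ times the $\ell_1$-change of the kept masses.

(a) Here $\Gamma\le M|g-g'|$ and $|g_i-g_i'|\le2|g-g'|$. If (a) holds for the children with constant $C_0$, it holds for $K$ with constant $C+3C_0/b$. This closes the induction.

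In the remaining parts $g$ is fixed, so $|g_i-g_i'|\le|D_i-D_i'|$. By (a), step 2 costs at most $C\Lambda\Gamma$. If $m=0$, then $\Gamma=0$. Otherwise let $\rho$ be the largest relative change of $S$ and the $S_r$. The definitions, the stability of $\psi$ and Lemma 3 give
$$\Gamma\le C\frac\delta b\sum_r\Big(|m-m'|+m\frac{|Y_r-Y_r'|}{Y_r}\Big)+C\min(\delta,1/b)\big(|m-m'|+m\rho\big).\tag{2.4}$$

(b) By (2.4), $\Gamma\le C|\mu-\mu'|$. Step 1 costs at most $\sum\Phi(K_i)+16\Lambda|\mu-\mu'|$. The children have lengths at most $3\Lambda/2b$ and disjoint sets of items, so the induction closes as in (a). The bound for $\Phi^*$ is symmetric.

(c) The last child has weight at most $2^{-k}$ in $S$ and in every $Y_r$ and $S_r$. Hence $\Gamma\le C2^{-k}\eta$ and $D_{4k}\le C2^{-k}$. Step 1 shifts no child and costs at most $\Phi(K_{4k})$. Lemma 4(a) handles step 3.

(d) We have $|Y_r-Y_r'|\le C2^{-|i-r|}\eta$, so the sum in (2.4) is at most $Cu_i\eta$.

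A sum $\sigma(I)$ changes only if $i$ and $i+1$ are not both in $I$. It then changes by at most $C2^{-|i-r|}\eta$, where $r$ is the nearer end of $I$. As $\sigma(I)\ge Y_r$, this gives $m\rho\le Cu_i\eta$. Consequently
$$\Gamma+\eta(D_i+D_{i+1})\le C\eta\min(\delta,1/b)u_i .$$

In step 1 the left end of the layout of $K_i$ stays in place. The right end of the layout of $K_{i+1}$, and all later children, move by $\eta|D_i-D_{i+1}|$. So step 1 costs at most
$$\Phi(K_i)+\Phi^*(K_{i+1})+16\Lambda\eta|D_i-D_{i+1}|.$$
In step 3, first transfer $(1-D_i)\eta$ from $N_i$ to $N_{i+1}$ by Lemma 4(b). The remaining change of $(N,\bar m)$ is at most $C(\Gamma+\eta(D_i+D_{i+1}))$, and Lemma 4(a) applies to it.

(e) No parameter of $K$ changes, and Lemma 2(a) applies. Q.E.D.

PROOF OF LEMMA 1. Put $g_0=1-2^{-k}$, let $A$ be the layout of the root block with parameter $g_0$, and set $t(\mu)=A(\xi|\mu|)$ with $\xi$ uniform in $[0,1)$. The bound on probabilities follows from the bound on expected lengths. By (2.3), the quantity to be estimated is at most
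$$\mathbb E\|A-A'\|+32s\,\big||\mu|-|\mu'|\big|.$$
By the triangle inequality we may split the change of $\mu$ into small steps, so Lemma 5 applies. Part (a) is now Lemma 5(b).

For (b), the two items pass through the same blocks until one of them is kept. That block has length at most $2b\lambda$. Use Lemma 5(b) there and Lemma 5(e) above it.

For (c), let the mass move from the foot $x$ to the next foot $x'>x$. Let $K^0\supset K^1\supset\cdots$ be the blocks containing $x$ whose lengths $\Lambda_j$ exceed $2b\ell$. These blocks keep neither of the two items, and their children are longer than $\ell$. Let $g_j$ and $\delta_j=1-g_j$ be the parameters of $K^j$. Let $f^j,u^j,D^j$ be the values for its child containing $x$.

Suppose that no $K^j$ separates $x$ from $x'$. Then the two items reach a common block of length at most $2b\ell$, and Lemma 5(b),(e) give the cost $Cb\ell\eta$.

Otherwise, let $K^j$ be the block that separates them, into adjacent children. In every descendant of $K^j$ that contains $x$ and is longer than $2b\ell$, the point $x$ lies in the last child. The mirror statement holds for $x'$. Apply Lemma 5(d) to $K^j$, then Lemma 5(c) down to blocks of length at most $2b\ell$, and then Lemma 5(b). By Lemma 5(e), the ancestors of $K^j$ contribute the factor $g_j/g_0\le2$. The cost is thus at most
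$$C\eta\Big(b\ell+2^{-k}\Lambda_j/b+g_j\Lambda_j\big(f^j/k+\min(\delta_j,1/b)u^j\big)\Big).\tag{2.5}$$

Condition on all cuts made above $K^j$. The gap is cut in $K^j$ with probability at most $4b\ell/\Lambda_j$, and with probability zero if $\Lambda_j>4bn\ell$.

The first term of (2.5) is paid only once. The second can occur for only $O(\log n)$ indices $j$, and each contributes $C2^{-k}\ell\eta$ in expectation. These contributions total at most $C\ell\eta$.

For the third term, note that any two outcomes of the cuts in $K^j$ give each point child indices differing by at most one. By Lemma 3, every possible value of $f^j$ or $u^j$ is at most $C$ times its conditional expectation. The third terms therefore total at most $C\ell\eta\,\mathbb E\Sigma$, where
$$\Sigma=\sum_jg_j\big(f^j+\min(b\delta_j,1)u^j\big).$$

We bound $\Sigma$ for every outcome of the cuts. Put $\Delta_j=\delta_{j+1}-\delta_j=g_jD^j$. Since $\Delta_j\le\delta_j$, we have $\Delta_j/\delta_j\le2\ln(\delta_{j+1}/\delta_j)$.

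If $\delta_j\le1/b$, the definition of $D^j$ gives
$$g_jf^j\le2\kappa\Delta_j/\delta_j,\qquad g_jb\delta_ju^j\le2b^2\Delta_j .$$
If $\delta_j>1/b$, it gives
$$g_j(f^j+u^j)\le2g_ju^j\le4b\Delta_j/\delta_j .$$
The $\delta_j$ increase from $2^{-k}$ and stay below $1$. In the first case $\delta_{j+1}\le2/b$. Summing,
$$\Sigma\le4\kappa k+4b+8b\ln b\le Ck\ln k .$$
Q.E.D.

We return to the tree. Join each vertex that has children to a child with the largest subtree. This divides $V$ into *heavy paths*, and a downward path meets at most $h+1$ of them.

Let $\tau(v)$ be the distance from $v$ to the parent of the top of its heavy path, with $\tau(v)=\infty$ on the heavy path of the root. For an edge $e$ with lower end $v$, put $\tau(e)=\tau(v)$.

**LEMMA 6.** *For each $s>0$ there is a random edge set $Z_s$ that meets every downward path of length at least $s$ and satisfies $\Pr[e\in Z_s]\le2\ell(e)/s$. It contains no edge with $\tau(e)<s/(2(h+1))$.*

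PROOF. Give length zero to the edges with $\tau(e)<s/(2(h+1))$. A downward path loses length less than $s/2$. Let $Z_s$ consist of the edges whose half-open interval of reduced depths contains a point of a uniformly shifted copy of $(s/2)\mathbb Z$. Q.E.D.

PROOF OF THEOREM 1. Draw $Z_s$ for the integer powers $s$ of two, and put $Q=10(h+1)$. We divide the tree recursively into *pieces*. A piece is a subtree $P$ with a top vertex $o$ and a label $s$, which is a power of two. All its vertices are within distance $s$ of $o$. We start with $T$ and stop at single vertices.

*Plain step,* used if $\tau(o)<Qs$. Delete the edges of $Z_{s/2}$ from $P$. The resulting parts get the label $s/2$. One part will be selected by clocks.

*Comb step,* used if $\tau(o)\ge Qs$. The *spine* is the intersection of $P$ with the heavy path of $o$. Delete all edges meeting the spine. Also delete each edge whose upper end is at distance $y>0$ from the spine and which belongs to some $Z_{s'}$ with $2s'\le y<5s'$.

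Consider a resulting part whose top is at distance $\lambda>0$ from the spine. Take the power of two $s'\in(\lambda/4,\lambda/2]$. By Lemma 6, all vertices of the part are within $s'$ of its top. We give it the label $s'\le s/2$.

The parts form a comb. The foot of a part is the distance from $o$ to the nearest spine vertex, and its height is $\lambda$. Each spine vertex is an item too, with height equal to the least edge length of $T$. Vertices in different parts are at most $3/2$ times as far apart as the corresponding items. One part will be selected by Lemma 1.

For a positive mass vector $\mu$ on $P$, select a part according to the total masses of the parts. Then continue within that part, with independent random choices. Call the resulting vertex $X_P(\mu)$.

A chain of pieces contains at most $h+1$ comb steps, since each of them leaves a heavy path. As $(1-2^{-k})^{-(h+1)}\le1+\varepsilon$, every positive distribution $\mu$ satisfies
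$$\Pr[X_T(\mu)=v]\le(1+\varepsilon)\mu(v).\tag{2.6}$$

Fix the pieces and put
$$\Psi(P)=\min(|\mu_P|,|\mu'_P|)\;\mathbb E\,d\big(X_P(\mu),X_P(\mu')\big),$$
where $\mu_P$ is the restriction of $\mu$ to $P$. Let $\Psi_0(P)$ be the contribution of the outcomes in which different parts of $P$ are selected. The bounds on the selection probabilities give
$$\Psi(P)\le\Psi_0(P)+\gamma_P\sum_{\text{parts }P'}\Psi(P'),\tag{2.7}$$
where $\gamma_P=1$ in a plain step and $\gamma_P=(1-2^{-k})^{-1}$ in a comb step. The product of these factors along a chain is at most $2$.

If only one vertex of $P$ changes its mass, by $\eta$, then $\Psi_0(P)\le Cs\eta$, by the property of clocks or by Lemma 1(a). Labels at least halve at each step, so (2.7) gives
$$\Psi(P)\le Cs\eta.\tag{2.8}$$

Now move mass $\eta$ across an edge $e$ of length $\ell$. Let $P$ be the piece in which $e$ is deleted. By (2.7), $\Psi(T)\le2\Psi(P)$. We apply (2.8) to the two parts containing the ends of $e$, and distinguish three cases.

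*Case 1: a plain step with label $s$.* The cost is at most $Cs\eta$. This case requires $e\in Z_{s/2}$, hence $s\le4(h+1)\tau(e)$.

It also requires $\tau(e)\le(Q+1)s$. Indeed, $\tau(e)\le\tau(o)+s$ if $e$ is on the heavy path of $o$, and $\tau(e)\le s$ otherwise. Only $O(k)$ labels meet both conditions, and each contributes at most $C\ell\eta$ in expectation.

*Case 2: a comb step with $e$ on the spine.* By Lemma 1(c), the cost is at most $Ck\ln k\cdot\ell\eta$.

*Case 3: a comb step with $e$ off the spine.* Let $u$ be the upper end of $e$, let $w$ be the spine vertex nearest to $u$, and put $y=d(u,w)$. The two parts have the same foot, and their heights and labels are at most $y+\ell$. By Lemma 1(b), the cost is at most $Ck(y+\ell)\eta$.

If $y>0$, then $e\in Z_{s'}$ with $2s'\le y<5s'$, so $y<Q\tau(e)$. Moreover $\tau(w)\ge\tau(o)\ge Qs\ge Q\tau(e)$. Thus $w$ is the last vertex of its heavy path on the way from the root to $u$, and
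$$d(w,u)<Q\tau(e)\le\tau(w).$$
At most one vertex has these properties. For if $w_2$ lay above $w_1$ and both had them, then $d(w_2,u)\ge\tau(w_1)\ge Q\tau(e)$.

So the positive value $y$ is determined by $e$, independently of the random choices. There are at most two possible values of $s'$, and the event has probability at most $C\ell/y$. Case 3 therefore contributes at most $Ck\ell\eta$ in expectation.

In total, the move costs at most $Ck\ln k\cdot\ell\eta$. A positive distribution $\mu$ can be changed into another one, $\nu$, by small moves that keep all masses positive and send $|\mu(T_e)-\nu(T_e)|$ across each edge $e$. Hence
$$\mathbb E\,d\big(X_T(\mu),X_T(\nu)\big)\le Ck\ln k\,\|\mu-\nu\|_T.\tag{2.9}$$

Suppose that the site costs are finite and all $\mu_j$ are positive. By (2.6) and (2.9), the placement $x_j=X_T(\mu_j)$ has expected cost at most $(1+\varepsilon)F_1+Ck\ln k\cdot F_2$. The inequality for arbitrary $\mu_j$ follows by continuity.

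Finally, infinite site costs may be replaced by any number larger than OPT. This changes neither OPT nor a finite value of $F_1$. Taking $\varepsilon=1$ gives the last assertion. Q.E.D.

**COROLLARY 1.** *All positive probability distributions $\mu$ on $V$ can be rounded simultaneously to random vertices $X(\mu)$ such that*
$$\Pr[X(\mu)=v]\le(1+\varepsilon)\mu(v),\qquad\mathbb E\,d(X(\mu),X(\nu))\le Ck\ln k\,\|\mu-\nu\|_T .$$

PROOF. These are (2.6) and (2.9). Q.E.D.

## 3. A POLYNOMIAL-TIME ALGORITHM

The proof of Theorem 1 is constructive. We count an arithmetic operation on reals, a rounding to an integer, a logarithm, an exponential and the drawing of a uniform random real as one step each.

The number of labels $s$ that occur is logarithmic in the ratio of the diameter of $T$ to its least edge length. The same is true of the number of blocks through which an item passes. So there are polynomially many pieces and blocks, and a layout is evaluated at a point by one descent through the blocks.

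The Poisson process of a block is needed for at most $p$ intervals $J$. To simulate it, cut the line at their ends. Give each bounded cell a uniform point and an exponential time whose rate is the length of the cell.

**ALGORITHM.**

*Initialize:* Take a placement $x^0$ of finite cost $U$, and replace infinite site costs by $U+1$.

Solve the linear program. Let $(\mu_j)$ be an optimal solution and $L'\le L$ its value.

If $L'=0$, locate each facility at the first vertex in the support of its distribution: stop.

Otherwise, mix each $\mu_j$ with the uniform distribution, using the weight $\min(1/2,L'/F^u)$. Here $F^u$ is the value of $F_1$ for uniform distributions; if $F^u=0$, use the weight $1/2$.

Set $\varepsilon:=1$, construct the pieces, and assign all facilities to $T$.

*Iterate:* If some piece with more than one vertex holds facilities, send each of them to one of its parts. Use clocks in a plain step and Lemma 1 in a comb step, with the same random choices for all facilities, and iterate.

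Otherwise, return the cheaper of $x^0$ and the placement obtained: stop.

If $L'=0$, then communicating facilities have equal distributions, so the output has cost zero. If $L'>0$, the mixing raises $F_1$ by at most $L'$ and does not raise $F_2$. A placement using a forbidden site costs more than $x^0$ and is never returned.

By Corollary 1, the algorithm takes polynomially many steps and returns a feasible placement of expected cost at most
$$O(\log\log n\cdot\log\log\log n)\,L\le O(\log\log n\cdot\log\log\log n)\,\mathrm{OPT}.$$

When all site costs vanish, $L$ is the value (2.1), and the algorithm of KOLEN [15] attains it exactly.
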